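# Quasi Conjunction, Bonferroni Bounds and Approximate Inclusion–Exclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under logical independence, Gilio and Sanfilippo showed that the coherent bounds for the quasi conjunction of $n$ conditional events are the Łukasiewicz t-norm and the Hamacher t-conorm of their probabilities. We determine how far these bounds can be improved when the quasi conjunctions of all subfamilies with at most $k$ members are also assessed. Still under logical independence, we prove that the possible Bonferroni sums of quasi conjunctions form an explicit parallelotope, which gives sharp Bonferroni bounds of every order. If the whole assessment is used, the worst-case width of the coherent interval is $1-\Theta(k^4/n^2)$ for $2\le k\le\sqrt n$, is $\exp(-\Theta(k^2/n))$ for $\sqrt n\le k<n$, and is asymptotic to $2^{2-n}$ for $k=n-1$. Affine formulas, which are worst-case optimal for unconditional events, lose a factor asymptotic to $\sqrt{\pi n/8}$ when $k=n-1$. If logical dependencies leave at most $N$ constituents, the least order that always determines every quasi conjunction is $2\log_2N+O(1)$, twice the classical value. We also treat quasi disjunction and the Or rule.

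## 1. Introduction

In probabilistic default reasoning a knowledge base is a finite family of conditional events, and one asks what their probabilities imply about a conclusion. Adams' quasi conjunction merges the family into a single conditional event, which is false if some member is false, void if all members are void, and true otherwise. Together with the inclusion relation, it characterizes p-entailment ([1, 9, 15]). The coherence-based approach allows us to study it without assuming that conditioning events have positive probability ([7]).

Gilio and Sanfilippo [14, Theorem 8] proved that, under logical independence, an assessment $(p_1,\dots,p_n)$ extends coherently to the quasi conjunction exactly on the interval
$$
[\,T_L(p_1,\dots,p_n),\;S_0^H(p_1,\dots,p_n)\,]. \tag{1}
$$
Here $T_L=\max(0,\sum_i p_i-n+1)$, while the odds of $S_0^H$ are the sum of the odds of the $p_i$. Similar formulas hold for quasi disjunction and for the Or rule ([13, 14]). For $p_1=\dots=p_n\in(0,1)$, the interval (1) tends to $[0,1]$ as $n$ grows. Since it is sharp, only further information can improve it.

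Later work gave sharp bounds for other three-valued conjunctions of two conditional events ([21]). It also developed a different conjunction, a conditional random quantity, which satisfies the inclusion–exclusion formula and has the Fréchet–Hoeffding bounds ([16, 17]). We know of no sharp higher-order bounds for quasi conjunction itself.

For unconditional events the higher-order theory is classical. Bonferroni bounds use the sums of the probabilities of the conjunctions of $j\le k$ events, and sharp ones come from linear programming ([8, 12, 20]). Linial and Nisan [19] showed that such data start to determine the whole conjunction when $k$ is of order $\sqrt n$; see [5, 18, 22] for larger $k$. The same threshold occurs for random utility models ([6]). There one observes a full choice distribution on each small subset, whereas we have one number per subset. Moreover, our numbers are ratios with different unknown denominators, and they satisfy no inclusion–exclusion formula.

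In this paper we develop the higher-order theory for quasi conjunction. After some preliminaries (Section 2), we describe all possible Bonferroni sums and find the error of the best affine formula (Section 3). We then bound the width of the coherent interval, and construct assessments showing that these bounds have the right order (Section 4). Next we obtain the sharp constant when all proper subfamilies are assessed, and we study exact determination under logical dependencies (Section 5). Finally, we consider quasi disjunction and the Or rule (Section 6) and give some conclusions (Section 7).

Table 1 compares our results with the classical ones. All rows but the last assume logical independence.

| | Unconditional events | Quasi conjunction |
|---|---|---|
| Possible Bonferroni sums | a simplex | a parallelotope, $n!$ times larger |
| Worst width, $2\le k\le\sqrt n$ | $1-\Theta(k^2/n)$ | $1-\Theta(k^4/n^2)$ |
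| Worst width, $\sqrt n\le k<n$ | $\delta=\exp(-\Theta(k^2/n))$ | between $\delta$ and $3\delta$ |
| Worst width, $k=n-1$ | $2^{1-n}$ | $(1+o(1))\,2^{2-n}$ |
| Loss of affine formulas, $k=n-1$ | none | factor $(1+o(1))\sqrt{\pi n/8}$ |
| Order needed for exactness, $N$ constituents | $\log_2N+O(1)$ | $2\log_2N+O(1)$ |

*Table 1. Known results (middle column) and results of this paper (right column).*

## 2. Some Preliminary Notions

### 2.1. Coherent assessments on quasi conjunctions

Let $\mathcal F_n=\{E_1|H_1,\dots,E_n|H_n\}$ and $[n]=\{1,\dots,n\}$. By *logical independence* we mean that of $E_1,H_1,\dots,E_n,H_n$. The letter $S$ always denotes a nonempty subset of $[n]$. Put
$$
H_S=\bigvee_{i\in S}H_i,\qquad F_S=\bigvee_{i\in S}E_i^cH_i .
$$
The quasi conjunction of the subfamily indexed by $S$ is $\mathcal C_S=F_S^c|H_S$. We write $z_S=P(\mathcal C_S)$.

**Definition 1.** An *assessment of order $k$* is a vector $(z_S)_{|S|\le k}$. If it is coherent, $[l,u]$ denotes the interval of its coherent extensions to $\mathcal C_{[n]}$.

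We use two standard facts ([7]; [14, Theorem 1]).

* An assessment on a finite family is coherent if and only if, for each nonempty subfamily, some probability $\mu$ concentrated on the disjunction of its conditioning events satisfies $\mu(EH)=P(E|H)\mu(H)$ for all its members. By compactness, limits of coherent assessments are coherent.
* A coherent assessment extends coherently to any further conditional event, and the possible values form a closed interval.

We identify a constituent of $\mathcal F_n$ contained in $H_{[n]}$ with a pair $(X,Y)$. Here $Y$ is the set of indices of the non-void conditional events, and $X$ is the set of indices of the false ones. Thus $X\subseteq Y\ne\emptyset$, and under logical independence every such pair occurs.

For $Z\subseteq[n]$, let $\omega_Z(S)$ be $1$ if $Z\cap S\neq\emptyset$ and $0$ otherwise. A *weighting* $\mu$ gives nonnegative weights to the constituents $(X,Y)$. With it we associate the functions
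$$
f=\sum\mu(X,Y)\,\omega_X,\qquad h=\sum\mu(X,Y)\,\omega_Y ,
$$
so that $f(S)=\mu(F_S)$ and $h(S)=\mu(H_S)$.

**Lemma 1.** *Let $\mathcal F_n$ be any family.*

*(a) For every coherent assessment of order $n$, there is a weighting with $h([n])=1$ and $f(S)=(1-z_S)h(S)$ for all $S$.*

*(b) If a weighting has $h(\{i\})>0$ for all $i$, then $z_S=1-f(S)/h(S)$ is coherent.*

*(c) Every coherent assessment of order $n$ is a limit of assessments as in (b).*

*Proof.* Part (a) is the coherence criterion for the whole family $\{\mathcal C_S\}$. For (b), condition $\mu$ on the disjunction of the conditioning events of each subfamily.

For (c), start with $J_0=[n]$. If $J_r\neq\emptyset$, the criterion gives a weighting $\mu_r$ with $h_r(J_r)=1$ and $f_r(S)=(1-z_S)h_r(S)$ for $S\subseteq J_r$. The set $J_{r+1}=\{i\in J_r:h_r(\{i\})=0\}$ is strictly smaller than $J_r$, so the process stops.

For $\tau>0$, the weighting $\sum_r\tau^r\mu_r$ satisfies the hypothesis of (b). Given $S$, let $r$ be the largest index with $S\subseteq J_r$. Then $h_r(S)>0$, while $f_j(S)=h_j(S)=0$ for $j<r$. Hence $f(S)/h(S)\to1-z_S$ as $\tau\to0$. ∎

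### 2.2. Approximate inclusion–exclusion for unconditional events

For nonempty $I\subseteq[n]$, let $d_I(S)$ be $1$ if $I\subseteq S$ and $0$ otherwise. We have
$$
\omega_X\,\omega_Y=\omega_X+\omega_Y-\omega_{X\cup Y}, \tag{2}
$$
$$
d_I=\sum_{\emptyset\ne Z\subseteq I}(-1)^{|Z|+1}\omega_Z. \tag{3}
$$
The $d_I$ form a basis of the functions on nonempty subsets. By (3), so do the $\omega_Z$ with $Z\ne\emptyset$. A nonnegative combination of the $\omega_Z$ is called a *coverage function*.

For $1\le k<n$, let $\rho=\rho(n,k)$ be the maximum of $g([n])/g'([n])$ over nonzero coverage functions $g,g'$ that agree on all sets of size at most $k$. Put $\delta=\delta(n,k)=1-1/\rho$. We use the following known results.

**(K1)** There is a polynomial $q$ of degree at most $k$ with $q(0)=0$ and $1-\delta\le q(x)\le1$ for $x=1,\dots,n$. This is the linear programming duality of [19].

**(K2)** With absolute implied constants, $\rho=\Theta(n/k^2)$ for $k\le\sqrt n$, and $\delta=\exp(-\Theta(k^2/n))$ for $\sqrt n\le k<n$. Moreover, $\rho(n,1)=n$ and $\delta(n,n-1)=2^{1-n}$ ([5, 19, 22]).

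For every polynomial $q$ of degree at most $k$ with $q(0)=0$, there is a linear functional $L_q$, depending only on values at sets of size at most $k$, such that
$$
L_q(\omega_Z)=q(|Z|)\qquad\text{for all } Z. \tag{4}
$$
Indeed, $\sum_{|S|=j}\omega_Z(S)=\binom nj-\binom{n-|Z|}{j}$ is a polynomial in $|Z|$ of exact degree $j$ that vanishes at $0$.

When every $H_i$ is the sure event, $\delta$ is the largest possible value of $u-l$. In that case (K1) shows that the affine formula $1-L_q(f)-\delta/2$ estimates $z_{[n]}$ with the optimal worst-case error $\delta/2$.

## 3. Lower and Upper Bounds from Bonferroni Sums

### 3.1. The set of possible sums

The *Bonferroni sums* of an assessment are $B_j=\sum_{|S|=j}z_S$. Given $B_1,\dots,B_n$, define $b_1,\dots,b_n$ by the triangular system
$$
B_j=\sum_{i=1}^n\binom{n-i}{j-1}b_i,\qquad j=1,\dots,n. \tag{5}
$$
By binomial inversion,
$$
b_{n-m}=\sum_{j=m+1}^n(-1)^{j-1-m}\binom{j-1}{m}B_j,\qquad m=0,\dots,n-1.
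$$
In particular, $b_1=B_n=z_{[n]}$.

The next proof turns ratios into probabilities by repeated independent draws. This device is familiar from random orderings ([2]) and from product-space models of conditionals ([11]).

**Theorem 1.** *For any family $\mathcal F_n$, every coherent assessment of order $n$ satisfies $(b_1,\dots,b_n)\in[0,1]^n$. Under logical independence, every point of $[0,1]^n$ arises in this way.*

*Proof.* By Lemma 1(c), it suffices to prove the first assertion when $z_S=1-f(S)/h(S)$ for a probability $\mu$ with all $h(\{i\})>0$.

Draw independent pairs $(X_1,Y_1),(X_2,Y_2),\dots$ from $\mu$, and scan the sets in the order $X_1,Y_1,X_2,Y_2,\dots$. List each index when it first appears, breaking ties in increasing order. Label it $0$ if it first appears in some $X_r$, and $1$ otherwise. Almost surely all $n$ indices are listed.

Fix $S$, and let $r$ be the first time at which $Y_r$ meets $S$. No earlier $X_j$ meets $S$, because $X_j\subseteq Y_j$. Hence the first listed member of $S$ has label $0$ exactly when $X_r$ meets $S$. This has probability
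$$
\sum_{r\ge1}(1-h(S))^{r-1}f(S)=\frac{f(S)}{h(S)}.
$$
So $z_S$ is the expected label of the first listed member of $S$.

The index in position $i$ of the list is the first member of exactly $\binom{n-i}{j-1}$ sets of size $j$. Therefore (5) holds with $b_i$ equal to the expected label in position $i$, which lies in $[0,1]$.

Conversely, let $b\in[0,1]^n$. Give weight $\tau^ib_i$ to $(\emptyset,\{i\})$ and weight $\tau^i(1-b_i)$ to $(\{i\},\{i\})$. As $\tau\to0$, the assessments of Lemma 1(b) converge to $z_S=b_{\min S}$. This limit is coherent and satisfies (5). ∎

**Remark 1.** If all $H_i$ are sure, the list is complete after one draw, and $b_i$ is the probability that fewer than $i$ events are false. The classical region is therefore the simplex $0\le b_1\le\dots\le b_n\le1$. Passing to quasi conjunctions removes exactly the ordering constraints, and multiplies the volume by $n!$.

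**Example 1.** For $n=3$, the possible sums are described by
$$
0\le z_{[3]}\le1,\qquad 0\le B_2-2z_{[3]}\le1,\qquad 0\le B_1-B_2+z_{[3]}\le1 .
$$

### 3.2. Sharp bounds of every order

For $c\in\mathbb R^k$ put $P_c(i)=\sum_{j=1}^kc_j\binom{n-i}{j-1}$. These are exactly the polynomials in $i$ of degree less than $k$. By (5),
$$
z_{[n]}-\sum_{j\le k}c_jB_j=(1-P_c(1))\,b_1-\sum_{i=2}^nP_c(i)\,b_i. \tag{6}
$$
We write $x^+=\max(x,0)$.

**Corollary 1.** *Assume logical independence, and let $B_1,\dots,B_k$ be the sums of some coherent assessment. Over all coherent assessments with these sums, $z_{[n]}$ ranges over $[l^*,u^*]$, where*
$$
l^*=\max_c\Big\{\sum_{j\le k}c_jB_j-(P_c(1)-1)^+-\sum_{i=2}^nP_c(i)^+\Big\},
$$
$$
u^*=\min_c\Big\{\sum_{j\le k}c_jB_j+(1-P_c(1))^++\sum_{i=2}^n(-P_c(i))^+\Big\}.
$$
*For $k=1$ these bounds are $\max(0,B_1-n+1)$ and $\min(1,B_1)$. For $k=2$ they are*
$$
l^*=\max\{0,\;B_1-\psi(D)\},\qquad u^*=\min\Big\{1,\;B_1-n+1+\psi\Big(\tbinom n2-D\Big)\Big\},
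$$
*where $D=(n-1)B_1-B_2$ and $\psi(x)=\min_{m=1,\dots,n-1}\big(\frac xm+\frac{m-1}2\big)$.*

*Proof.* By Theorem 1, we must optimize $b_1$ over $[0,1]^n$ subject to the first $k$ equations of (5). The general formulas follow from (6) and linear programming duality. The case $k=1$ is immediate.

For $k=2$, put $\sigma=b_2+\dots+b_n$. The two equations become $b_1+\sigma=B_1$ and $\sum_{r=1}^{n-1}rb_{r+1}=D$. For each $m$,
$$
\sigma-\frac Dm=\sum_{r=1}^{n-1}\Big(1-\frac rm\Big)b_{r+1}\le\frac{m-1}2 .
$$
Equality holds for some $m$ if $b_2,b_3,\dots$ are raised to $1$ one after the other until the second equation is met. So the largest $\sigma$ compatible with that equation is $\psi(D)$. Replacing $b_i$ by $1-b_i$ shows that the smallest is $n-1-\psi(\binom n2-D)$. It remains to impose $0\le b_1\le1$. ∎

For $k=1$, the lower bound is the Łukasiewicz bound in (1). The case $k=2$ is an analogue of the Dawson–Sankoff bound [8].

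**Example 2.** Ten premises with probability $0.9$ give the lower bound $0$ in (1). Suppose that the quasi conjunctions of pairs have average probability $0.9$. Then $D=40.5$ and $\psi(D)=8.5$, so $z_{[10]}\ge1/2$.

### 3.3. The best affine formula

Define
$$
\kappa(n,k)=\max\Big\{a_1:\ a\in[-1,1]^n,\ \ \sum_{i=1}^na_i\,i^r=0\ \text{ for }0\le r<k\Big\}.
$$
Equivalently, $\kappa(n,k)$ is the largest constant term of a polynomial of degree less than $n$, with coefficients in $[-1,1]$, that is divisible by $(x-1)^k$. Borwein, Erdélyi and Kós proved that $\kappa(n,k)=1$ for $k\le c_0\sqrt n$, where $c_0>0$ is an absolute constant ([3]; see also [10, Theorem 2.1]).

For $k=n-1$, the vector $a$ must be proportional to $\big((-1)^{i-1}\binom{n-1}{i-1}\big)_i$. Hence
$$
\kappa(n,n-1)=\binom{n-1}{\lfloor (n-1)/2\rfloor}^{-1}=(1+o(1))\sqrt{\pi n/2}\;2^{1-n}. \tag{7}
$$

**Theorem 2.** *Assume logical independence and $1\le k<n$. The largest value of $u^*-l^*$ is $\kappa(n,k)$. The least worst-case error of an estimate of $z_{[n]}$ by an affine function of $(z_S)_{|S|\le k}$ is $\kappa(n,k)/2$.*

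*Proof.* Two points of $[0,1]^n$ have the same first $k$ sums exactly when their difference is a feasible vector $a$. Every feasible $a$ is the difference of the points $(\mathbf 1\pm a)/2$. This proves the first assertion.

The set of coherent assessments is invariant under permutations of $[n]$. So averaging an affine estimate over permutations does not increase its worst-case error, and we may assume that it is a constant plus $\sum_{j\le k}c_jB_j$. By (6) and Theorem 1, its error with the best constant is
$$
\tfrac12\Big(|1-P_c(1)|+\sum_{i=2}^n|P_c(i)|\Big).
$$
By the duality between the norms $\ell_1$ and $\ell_\infty$, the minimum over $c$ is $\kappa(n,k)/2$. ∎

Thus, for $k\le c_0\sqrt n$, no affine formula has a smaller worst-case error than the constant $1/2$. The next section shows that a nonlinear rule does better as soon as $k\ge2$.

## 4. Lower and Upper Bounds from the Whole Assessment

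Let $w(n,k)$ be the supremum of $u-l$ over the coherent assessments of order $k$, under logical independence. The least worst-case error of an arbitrary estimate of $z_{[n]}$ is then $w(n,k)/2$.

### 4.1. Comparing two extensions

Fix a coherent assessment of order $k$ for any family. Extend it to order $n$ in two ways, with $z_{[n]}=l$ and with $z_{[n]}=u$. Lemma 1(a) gives probabilities $\mu$ and $\mu'$ whose associated functions satisfy
$$
f([n])=1-l,\qquad f'([n])=1-u,\qquad f(S)h'(S)=f'(S)h(S)\quad\text{for }|S|\le k. \tag{8}
$$
Indeed, both sides of the last equation equal $(1-z_S)h(S)h'(S)$. No division is involved, so conditioning events of probability zero cause no difficulty.

**Lemma 2.** *Let $q$ be a polynomial of degree at most $k$ with $q(0)=0$. Suppose that*
$$
m\le q(|X|)+q(|Y|)-q(|X\cup Y|)\le M\qquad\text{for all nonempty }X,Y\subseteq[n]. \tag{9}
$$
*Then all coverage functions $g,g'$ satisfy*
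$$
m\,g([n])\,g'([n])\le L_q(gg')\le M\,g([n])\,g'([n]).
$$
*Consequently, $m(1-l)\le M(1-u)$ for every coherent assessment of order $k$.*

*Proof.* By (2) and (4), the middle term of (9) is $L_q(\omega_X\omega_Y)$. The coefficients of a coverage function $g$ sum to $g([n])$, so the first assertion follows by bilinearity. By (8),
$$
m(1-l)\le L_q(fh')=L_q(f'h)\le M(1-u).\qquad∎
$$

### 4.2. The width of the coherent interval

**Theorem 3.** *Let $1\le k<n$ and $\delta=\delta(n,k)$.*

*(i) We have*
$$
\frac{\delta}{1-\delta+\delta^2}\le w(n,k)\le\frac{3\delta}{1+\delta}.
$$
*In particular $\delta\le w(n,k)\le3\delta$, and $w(n,k)=\exp(-\Theta(k^2/n))$ for $k\ge\sqrt n$.*

*(ii) If $2\le k\le\sqrt n$, every coherent assessment of order $k$ satisfies*
$$
1-l\le512\,\frac{n^2}{k^4}\,(1-u), \tag{10}
$$
*and $w(n,k)=1-\Theta(k^4/n^2)$.*

*Inequality (10) and the upper bounds on $u-l$ also hold under arbitrary logical dependencies.*

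*Proof. Upper bounds.* The polynomial in (K1) satisfies (9) with $m=1-2\delta$ and $M=1+\delta$. Lemma 2 gives
$$
u-l\le(1-l)\,\frac{3\delta}{1+\delta}.
$$
For $2\le k\le\sqrt n$, Lemma 4 in the Appendix provides (9) with $m=3/4$ and $M=384n^2/k^4$. This proves (10), and hence $u-l\le1-k^4/(512n^2)$. These arguments do not use logical independence.

*Lower bound.* Take an extremal pair in the definition of $\rho$, average it over the permutations of $[n]$, and normalize each function. We obtain nonempty random sets $U,V$ whose coverage functions $\alpha=\mathbb E\,\omega_U$ and $\beta=\mathbb E\,\omega_V$ are positive on singletons and satisfy
$$
\beta(S)=\rho\,\alpha(S)\qquad\text{for }|S|\le k.
$$
Take $U$, $V$ and a copy $V'$ of $V$ to be independent.

Let $\mu$ be the law of the pair $(U,U\cup V)$. By (2),
$$
f=\alpha,\qquad h=\alpha+\beta-\alpha\beta .
$$
Let $\mu'$ be the law of $(V,V\cup V')$ plus $\rho(\rho-1)$ times the law of $(\emptyset,U)$. Then
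$$
f'=\beta,\qquad h'=2\beta-\beta^2+\rho(\rho-1)\alpha .
$$
On sets of size at most $k$ we have $h=\alpha(1+\rho-\beta)$ and $h'=\beta(1+\rho-\beta)$. So the two coherent assessments given by Lemma 1(b) agree up to order $k$. At $[n]$ we have $f/h=1$ and $f'/h'=1/(\rho^2-\rho+1)$. Therefore
$$
w(n,k)\ge1-\frac1{\rho^2-\rho+1}=\frac{\delta}{1-\delta+\delta^2}. \tag{11}
$$

*Orders of magnitude.* Since $\rho^2-\rho+1\ge\frac34\rho^2$, (11) and (K2) give $1-w(n,k)=O(k^4/n^2)$ for $k\le\sqrt n$. This completes (ii).

For $\sqrt n\le k<n$, the width is bounded away from $1$. When $n\geq4$ this follows from (ii) and monotonicity in $k$, and in the remaining case $w(3,2)\le3/5$. Together with $\delta\le w\le3\delta$ and (K2), this completes (i). ∎

**Remark 2.** For $k=1$, take $U$ to be a uniform singleton and $V=[n]$. The construction gives $p_i=1-1/n$ and the two values $0$ and $1-1/(n^2-n+1)$, which are the endpoints of (1). So (11) carries the gap between the Łukasiewicz and Hamacher bounds to every order, with $\rho(n,k)$ in place of $n$.

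**Remark 3.** By Theorem 3, $w(n,k)\to0$ if and only if $k/\sqrt n\to\infty$. For $2\le k\le\sqrt n$, the uncertainty $1-z_{[n]}$ is determined, in the worst case, up to a factor $\Theta(n^2/k^4)$. This is the square of the factor for unconditional events.

## 5. Further Aspects on Quasi Conjunction: Assessing All Proper Subfamilies

**Lemma 3.** *For any family, let $k=n-1$, and let $(X,Y)$ and $(X',Y')$ be independent with the laws $\mu,\mu'$ of (8). Then, for every nonempty $Z\subseteq[n]$,*
$$
\begin{aligned}
(-1)^{|Z|+1}(u-l)={}&\Pr(X=Z)+\Pr(Y'=Z)-\Pr(X\cup Y'=Z)\\
&-\Pr(X'=Z)-\Pr(Y=Z)+\Pr(X'\cup Y=Z).
\end{aligned} \tag{12}
$$

*Proof.* By (8), $fh'-f'h=(u-l)\,d_{[n]}$. Expand the left side by (2) and the right side by (3), and compare the coefficients of $\omega_Z$. ∎

### 5.1. The case of logical independence

For $k=n-1$, Theorem 3 places $w/\delta$ between $1$ and $3$. The ratio in fact tends to $2$.

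**Theorem 4.** *As $n\to\infty$, $w(n,n-1)=(1+o(1))\,2^{2-n}$.*

*Proof. Upper bound.* We use the notation of Lemma 3 and put $\eta=e^{-n/36}$. Let $\mathcal G$ consist of the sets $Z$ such that
$$
\frac{5n}{12}\le|Z|\le\frac{7n}{12},\qquad \Pr\Big(|Z\triangle Y|\le\frac n3\Big)\le\eta,\qquad \Pr\Big(|Z\triangle Y'|\le\frac n3\Big)\le\eta .
$$
By Hoeffding's inequality, a uniform random set violates the first condition with probability at most $2e^{-n/72}$. It lies within distance $n/3$ of any fixed set with probability at most $\eta^2$. By Markov's inequality, each of the other two conditions therefore fails for at most a fraction $\eta$ of all sets. Hence
$$
|\mathcal G|\ge2^n\big(1-2e^{-n/72}-2\eta\big).
$$

If $X$, $Y'$ and $X\cup Y'$ all belong to $\mathcal G$, then
$$
|X\triangle Y'|=2|X\cup Y'|-|X|-|Y'|\le n/3.
$$
As $X$ and $Y'$ are independent, the definition of $\mathcal G$ shows that all three belong to $\mathcal G$ with probability at most $\eta$. So the expected number of these three sets that lie in $\mathcal G$ is at most $2+\eta$. The same holds for $X'$, $Y$ and $X'\cup Y$.

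Taking absolute values in (12) and summing over $Z\in\mathcal G$, we get $(u-l)|\mathcal G|\le4+2\eta$. This is the required upper bound.

*Lower bound.* Let $g_1$ be the sum of the $\omega_Z$ over sets of odd size, and $g_0$ the sum over nonempty sets of even size. By (3), $g_1-g_0=d_{[n]}$. Also $g_1([n])=2^{n-1}$.

The subsets of $[n]$ can be partitioned into $\binom n{\lfloor n/2\rfloor}$ symmetric chains, in which successive sets differ by one element ([4]). Let $\mathcal T$ be the set of their top elements, all of which are nonempty. For $Z\notin\mathcal T$, let $Z^+$ be the successor of $Z$ in its chain. Put
$$
\theta=1-n^{-1/4},\qquad \gamma=\frac{\theta}{1-\theta},\qquad g=\gamma\sum_{Z\in\mathcal T}\omega_Z .
$$
We construct a weighting with $f=\theta(g_1+g)$ and $h=g_0+g$.

* For odd $Z\notin\mathcal T$, give weight $\theta$ to $(Z,Z^+)$.
* For $Z\in\mathcal T$, give $(Z,Z)$ weight $\theta(1+\gamma)=\gamma$ if $Z$ is odd, and weight $\theta\gamma$ if $Z$ is even.

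These weights produce the required $f$. The map $Z\mapsto Z^+$ is injective, so the weight placed on each second coordinate $Y$ is at most the coefficient of $\omega_Y$ in $g_0+g$. Give the difference to $(\emptyset,Y)$.

Exchanging "odd" with "nonempty and even" gives a second weighting, with $f'=\theta(g_0+g)$ and $h'=g_1+g$. By Lemma 1(b), both weightings define coherent assessments, and both give $z_S=1-\theta$ for every $S\ne[n]$.

Put $R=2^{n-1}+g([n])$, so that $R=2^{n-1}(1+O(n^{-1/4}))$. The two values of $z_{[n]}$ differ by
$$
\theta\Big(\frac R{R-1}-\frac{R-1}R\Big)\ge\frac{2\theta}R=(1-o(1))\,2^{2-n}.\qquad∎
$$

From Theorem 2, formula (7) and Theorem 4 we obtain the following.

**Corollary 2.** *Under logical independence and for $k=n-1$, the worst-case error of the best affine estimate of $z_{[n]}$ is $(1+o(1))\sqrt{\pi n/8}$ times that of the best estimate.*

### 5.2. The case of few constituents

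For unconditional events with $N$ constituents, conjunctions of $\log_2N+O(1)$ events determine all the others, and this is optimal; see Kahn, Linial and Samorodnitsky [18].

Let $k^*(N)$ be the least $k$ with the following property: for every $n\ge k$ and every family $\mathcal F_n$ with at most $N$ constituents in $H_{[n]}$, each coherent assessment of order $k$ has exactly one coherent extension of order $n$.

**Theorem 5.** *For $N\ge4$,*
$$
2\log_2N-6<k^*(N)\le\lceil2\log_2N\rceil .
$$
*The lower bound holds even for families with a common consequent.*

*Proof. Upper bound.* Let $k=\lceil2\log_2N\rceil$. Suppose that two distinct coherent assessments of order $n$ agree up to order $k$, and let $I$ be a minimal set on which they differ. Then $|I|\ge k+1$.

The subfamily indexed by $I$ has at most $N$ constituents in $H_I$, and its assessment of order $|I|-1$ has $l<u$. By Lemma 3, every nonempty $Z\subseteq I$ has the form $X$, $Y$ or $X\cup Y'$, where $(X,Y)$ and $(X',Y')$ are constituents of this subfamily. Since $Y=X\cup Y$, there are at most $N+N^2$ such sets. But
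$$
2^{|I|}-1\ge2N^2-1>N+N^2,
$$
which is a contradiction.

*Lower bound.* Put $m=\lfloor\log_2(N+4)\rfloor-2\ge1$ and $n=2m$. Split $[n]$ into two sets $I,J$ of size $m$, and let $\mathcal Z$ consist of the nonempty sets contained in $I$ or in $J$.

Take as possible worlds the pairs $(Z,Z)$ and $(\emptyset,Z)$ with $Z\in\mathcal Z$. There are $2^{m+2}-4\le N$ of them. At the world $(X,Y)$, let $H_i$ be true when $i\in Y$, and let $E$ be true when $X=\emptyset$. These worlds are the constituents of $\{E|H_1,\dots,E|H_n\}$.

For this family, $f$ and $t=h-f$ can be any two nonnegative combinations of the $\omega_Z$ with $Z\in\mathcal Z$. Put $v=\sum_{Z\in\mathcal Z}\omega_Z$. By (3), we may choose
$$
f=v,\quad t=v+d_I,\qquad\text{and}\qquad f'=v+d_J,\quad t'=v+d_I+d_J .
$$
All four functions are positive, and
$$
tf'-t'f=d_I\,d_J=d_{[n]} .
$$
So the coherent assessments $t/(t+f)$ and $t'/(t'+f')$ differ at $[n]$ and nowhere else. Hence $k^*(N)\ge2m>2\log_2N-6$. ∎

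## 6. Quasi Disjunction and the Or Rule

### 6.1. Quasi disjunction

The quasi disjunction $\mathcal D_S=(\bigvee_{i\in S}E_iH_i)|H_S$ is the negation of the quasi conjunction of the $E_i^c|H_i$, $i\in S$. Replacing each $z_S$ by $1-z_S$ preserves widths, and replaces $b_i$ by $1-b_i$ in (5).

Therefore Theorems 1–5 and Corollaries 1 and 2 also hold for assessments on quasi disjunctions. The only change is that (10) becomes $u\le512(n^2/k^4)\,l$.

### 6.2. The Or rule

Let $E,H_1,\dots,H_n$ be logically independent, and consider the premises $E|H_i$. Then $\mathcal C_S=\mathcal D_S=E|H_S$. The constituents are the pairs $(Y,Y)$ and $(\emptyset,Y)$, so $f$ and $t=h-f$ are arbitrary coverage functions. The converse part of Theorem 1 uses only such constituents. Hence Theorem 1, Corollary 1 and Theorem 2 hold for the Or rule as well.

**Proposition 1.** *Consider the Or rule, with $E,H_1,\dots,H_n$ logically independent and $1\le k<n$.*

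*(i) If $P(E|H_S)=p\in(0,1)$ for all $|S|\le k$, then, with $\rho=\rho(n,k)$,*
$$
l=\frac{p}{p+\rho(1-p)},\qquad u=\frac{\rho p}{\rho p+1-p}.
$$

*(ii) If $2\le k\le\sqrt n$, every coherent assessment of order $k$ satisfies*
$$
u(1-l)\le512\,\frac{n^2}{k^4}\;l(1-u).
$$
*The factor is optimal up to an absolute constant.*

*Proof.* (i) For a coherent extension $z=z_{[n]}$, take the weighting of Lemma 1(a). The coverage functions $(1-p)t$ and $pf$ agree on sets of size at most $k$, and so are both nonzero. By the definition of $\rho$, the ratio $(1-p)z/(p(1-z))$ lies in $[1/\rho,\rho]$.

With $\alpha,\beta$ as in the proof of Theorem 3, the endpoints are attained by $(t,f)=(p\beta,(1-p)\rho\alpha)$ and by $(t,f)=(p\rho\alpha,(1-p)\beta)$.

(ii) By (8), $ft'=f't$ on sets of size at most $k$. Apply the first assertion of Lemma 2 to these two products, with the polynomial of Lemma 4. By (i), the factor cannot be less than $\rho^2=\Theta(n^2/k^4)$. ∎

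Part (i) is a direct translation of the result of Linial and Nisan. For $k=1$ it gives the Hamacher bounds of [14, Example 3], where the interval widens to $[0,1]$ as symptoms are added. It shows that the same widening occurs when all disjunctions of at most $k=o(\sqrt n)$ symptoms are assessed.

## 7. Conclusions

We have measured how much the bounds of [14] can gain from assessments on subfamilies. Under logical independence, all Bonferroni-type inequalities for quasi conjunctions follow from the $2n$ inequalities $0\le b_i\le1$. The coherent interval becomes uniformly short exactly when $k/\sqrt n\to\infty$, as it does for unconditional events.

The unknown probabilities of the conditioning events nevertheless have a cost. They square the order of the worst-case factor for $2\le k\le\sqrt n$. Asymptotically, they also double both the worst-case width for $k=n-1$ and the order needed for exact determination.

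Two constants remain undetermined. We do not know whether $w(n,k)/\delta(n,k)\to2$ whenever $k/\sqrt n\to\infty$, since we proved this only for $k=n-1$. We also do not know whether $(1-w(n,k))\,n^2/k^4$ has a limit when $k\to\infty$ with $k=o(\sqrt n)$.

## Appendix. A Concave Polynomial

When $\delta\ge1/2$, the bounds in (K1) give no positive $m$ in (9). We use instead a concave polynomial, obtained by integrating twice a power of the classical Fejér kernel.

**Lemma 4.** *If $2\le k\le\sqrt n$, there is a polynomial $q$ of degree at most $k$, with $q(0)=0$, that satisfies (9) with $m=3/4$ and $M=384\,n^2/k^4$.*

*Proof.* Put $r=\lfloor(k+1)/3\rfloor$ and $\Lambda=n/r^2$. Then $k/4\le r\le k/2$, so $4\le\Lambda\le16n/k^2$. For $s=n\sin^2\varphi\in[0,n]$, define
$$
K(s)=\frac{\sin^2r\varphi}{r^2\sin^2\varphi}=\frac1{r^2}\sum_{|j|<r}(r-|j|)\cos2j\varphi .
$$
This is a polynomial in $s$ of degree $r-1$, and $0\le K(s)\le\min(1,\Lambda/s)$.

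We have $\cos2j\varphi\ge1-2j^2\sin^2\varphi$ and $\sum_{|j|<r}(r-|j|)j^2=r^2(r^2-1)/6$. Hence $K(s)\ge1-s/(3\Lambda)$, and Bernoulli's inequality gives $K(s)^3\ge1-s/\Lambda$.

For $0\le x\le n$ put
$$
q(x)=\int_0^n\min(x,s)\,K(s)^3\,ds .
$$
Then $q(0)=0$ and $q''=-K^3$. So $q$ is a polynomial of degree $3r-1\le k$.

Given nonempty $X,Y$, write $x=|X|$, $y=|Y|$ and $v=|X\cup Y|$. Then $x,y\ge1$ and $\max(x,y)\le v\le x+y$. The middle term of (9) equals $\int_0^n\Delta(s)K(s)^3\,ds$, where
$$
\Delta(s)=\min(x,s)+\min(y,s)-\min(v,s).
$$
By subadditivity and monotonicity of $\min(\cdot,s)$, we have $0\le\Delta(s)\le s$. For $s\le2$ we also have $\Delta(s)\ge2\min(1,s)-s=\min(s,2-s)$.

The integral is therefore at least
$$
\int_0^2\min(s,2-s)\Big(1-\frac s\Lambda\Big)\,ds=1-\frac1\Lambda\ge\frac34,
$$
and at most
$$
\int_0^\Lambda s\,ds+\int_\Lambda^\infty\frac{\Lambda^3}{s^2}\,ds=\frac32\Lambda^2\le384\,\frac{n^2}{k^4}.\qquad∎
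$$

## References

[1] E.W. Adams, *The Logic of Conditionals*, Reidel, Dordrecht, 1975.

[2] H.D. Block, J. Marschak, Random orderings and stochastic theories of responses, in: *Contributions to Probability and Statistics*, Stanford University Press, 1960, pp. 97–132.

[3] P. Borwein, T. Erdélyi, G. Kós, Littlewood-type problems on $[0,1]$, Proc. London Math. Soc. 79 (1999) 22–46.

[4] N.G. de Bruijn, C. van Ebbenhorst Tengbergen, D. Kruyswijk, On the set of divisors of a number, Nieuw Arch. Wiskunde 23 (1951) 191–193.

[5] H. Buhrman, R. Cleve, R. de Wolf, C. Zalka, Bounds for small-error and zero-error quantum algorithms, in: Proc. 40th IEEE FOCS, 1999, pp. 358–368.

[6] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, A. Tomkins, Tight bounds for learning RUMs from small slates, in: Advances in Neural Information Processing Systems 37, 2024.

[7] G. Coletti, R. Scozzafava, *Probabilistic Logic in a Coherent Setting*, Kluwer, Dordrecht, 2002.

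[8] D.A. Dawson, D. Sankoff, An inequality for probabilities, Proc. Amer. Math. Soc. 18 (1967) 504–507.

[9] D. Dubois, H. Prade, Conditional objects as nonmonotonic consequence relationships, IEEE Trans. Syst. Man Cybern. 24 (1994) 1724–1740.

[10] T. Erdélyi, Coppersmith–Rivlin type inequalities and the order of vanishing of polynomials at 1, arXiv:1406.2560.

[11] B.C. van Fraassen, Probabilities of conditionals, in: *Foundations of Probability Theory, Statistical Inference, and Statistical Theories of Science*, vol. I, Reidel, 1976, pp. 261–308.

[12] J. Galambos, I. Simonelli, *Bonferroni-type Inequalities with Applications*, Springer, New York, 1996.

[13] A. Gilio, Generalizing inference rules in a coherence-based probabilistic default reasoning, Int. J. Approx. Reasoning 53 (2012) 413–434.

[14] A. Gilio, G. Sanfilippo, Quasi conjunction, quasi disjunction, t-norms and t-conorms: probabilistic aspects, Information Sciences 245 (2013) 146–167; arXiv:1303.5016.

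[15] A. Gilio, G. Sanfilippo, Probabilistic entailment in the setting of coherence: the role of quasi conjunction and inclusion relation, Int. J. Approx. Reasoning 54 (2013) 513–525.

[16] A. Gilio, G. Sanfilippo, Algebraic aspects and coherence conditions for conjoined and disjoined conditionals, arXiv:1909.11996.

[17] A. Gilio, G. Sanfilippo, Compound conditionals, Fréchet–Hoeffding bounds, and Frank t-norms, arXiv:2010.14382.

[18] J. Kahn, N. Linial, A. Samorodnitsky, Inclusion-exclusion: exact and approximate, Combinatorica 16 (1996) 465–477.

[19] N. Linial, N. Nisan, Approximate inclusion-exclusion, Combinatorica 10 (1990) 349–365.

[20] A. Prékopa, Boole–Bonferroni inequalities and linear programming, Oper. Res. 36 (1988) 145–162.

[21] G. Sanfilippo, Lower and upper probability bounds for some conjunctions of two conditional events, in: Scalable Uncertainty Management (SUM 2018), Springer, 2018.

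[22] R. de Wolf, A note on quantum algorithms and the minimal degree of $\varepsilon$-error polynomials for symmetric functions, arXiv:0802.1816.
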